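# Transient and Asymptotic Security by Covert Deterrent Reaction: A Square-Root Law for Equilibrium Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasahara, Sarıtaş, and Sandberg showed that a myopic attacker who uses pure strategies and cannot see the defender's reactions eventually stops attacking. They assumed that the defender's belief stays away from certainty. This paper replaces that assumption by a condition on the stage utilities, the existence of a deterrent reaction, and bounds the number of attacks. We treat finite alphabets, attacks that are uniformly distinguishable from normal operation, and utilities that do not depend on past actions or reactions. The bounds hold in every equilibrium and for all discount factors below one. For fixed game parameters and a small prior probability $\pi_0$ of an attacker, a pure attacker strikes $O(\log(1/\pi_0))$ times in total. A randomizing attacker has square-summable attack probabilities, and so makes $o(\sqrt T)$ attacks on average in $T$ steps. For memoryless channels with full support, the earlier assumption on the belief becomes a conclusion. A time-invariant game shows that the exponent $1/2$ and the leading constant of the square-sum bound are optimal, and that a randomizing attacker need never stop. Another game shows that the bounds can fail when a forward-looking defender's reactions are overt.

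## I. Introduction

The operator of a cyber-physical system rarely knows whether an anomaly comes from noise or from an intruder. A Bayesian operator keeps a belief on the presence of an attacker and reacts once the belief is high enough. A rational attacker anticipates this. The protection that such a defense offers is therefore a property of a game.

Sasahara, Sarıtaş, and Sandberg [1] studied this game when the reactions are *covert*, that is, hidden from the attacker. Their main theorem states that the attacker's action converges almost surely to the benign one, which they call *asymptotic security*. The theorem has four limitations.

- It assumes that the defender's belief stays away from one under every reasonable strategy [1, Assumption 5]. This is a property of the solution of the game and cannot be read off from its data.
- The players are myopic and use pure strategies.
- The attacker responds to an averaged belief in place of the defender's actual strategy.
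- It does not bound the number of attacks.

Deriving the assumption from the utilities, treating cumulative utilities, going beyond the averaged belief, and analyzing transient security are all left open in [1].

We address these questions under a condition that can be checked on the one-step utilities. It asks for a reaction that the defender prefers against a known attacker and that makes attacking unprofitable. We also require attacks to be uniformly distinguishable from normal operation. Let $p_k$ be the probability that the attacker strikes at step $k$. The results are as follows.

1. In every equilibrium, a pure attacker makes at most an explicit number of attacks, and an arbitrary attacker satisfies an explicit bound on $\sum_k p_k^2$. For memoryless channels with full support, the belief stays away from one (Theorem 1). A bound on the number of attacks also holds for the solution concept of [1] (Proposition 2).
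2. In one time-invariant game, the bound on $\sum_k p_k^2$ is attained up to a factor $1+o(1)$ as the prior tends to zero. For priors below $1/3$, the same game has equilibria with $T^{1/2-o(1)}$ attacks in $T$ steps (Theorem 2 and Corollary 1). Almost sure convergence therefore does not extend to randomizing attackers.
3. If the defender is forward-looking and her reactions are overt, there is a game in which a pure attacker strikes at every step in equilibrium (Proposition 3).

The closest later work is by Sasahara and Sandberg [2], [3], who prove convergence of the belief and asymptotic security for Markov decision processes. The security theorem of [3] assumes detection-averse utilities, which again means that the limiting belief is below one in equilibrium. To our knowledge, neither paper bounds the number of attacks. Their utilities may depend on a state with memory, which we do not cover.

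Our game is related to reputation games, with the benign sender as a commitment type. Fudenberg and Levine [4] and Gossner [5] bound the prediction errors of the uninformed player. Cripps, Mailath, and Samuelson [6] show, also for private beliefs, that the type is eventually revealed when the commitment behavior is not credible. Here the deterrent reaction leads to the opposite outcome. Cisternas and Kolb [7] construct equilibria of linear-quadratic signaling games with private monitoring.

Square-root laws are known in covert communication [8], and square summability is the classical criterion of Kakutani [9]. In [8], stealth is imposed as a constraint. Here it has to follow from incentives, and the matching attack has to be an equilibrium strategy. Our construction borrows its attack pattern from pulse-position modulation [10]. The use of one player's randomization to make the other indifferent is familiar from [11].

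Section II describes the system and the game. Section III states the results, Section IV evaluates them on examples, and Section V concludes. The longer proofs are in the Appendix.

### Notation

We write $x_{0:k}=(x_0,\dots,x_k)$ and use capital letters for random variables. The indicator of an event $E$ is $\mathbf 1\{E\}$, and logarithms are natural. For distributions $W,W'$ on a finite set, $W\phi=\sum_yW(y)\phi(y)$. Their total variation distance is $d(W,W')=\max_{0\le\phi\le1}(W\phi-W'\phi)$.

## II. Control System with Covert Reaction

### A. Motivating Example

Suppose that an intruder can tamper with the packets on a link, and that tampering slightly raises the chance of a large residual. If the operator can predict which packets an intruder would choose, each attack supplies a fixed amount of evidence.

Suppose instead that the intruder picks one packet at random out of $n$. The evidence is then only of order $1/n$. With successive blocks of lengths $n_j$ such that $\sum_j1/n_j<\infty$, the intruder attacks forever while the total evidence stays finite. A security guarantee must therefore say whether such behavior can be rational, and how frequent the attacks can be.

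### B. System Description

The sets $\mathcal U,\mathcal X,\mathcal Y,\mathcal A,\mathcal R$ of inputs, states, measurements, actions, and reactions are finite. The input $(U_k)_{k\ge0}$ is an exogenous process with an arbitrary law, independent of all other sources of randomness.

At step $k$, the *sender* chooses an action $a_k$, and the state is $x_k=\Sigma_k(u_{0:k},a_k)$. A measurement is drawn from the channel
$$\lambda_k(\,\cdot\mid x_k,y_{0:k-1},r_{0:k-1}),$$
and then the *receiver* chooses a reaction $r_k$. The channel is *memoryless* if it depends only on $k$ and $x_k$, as in [1]. The general form allows sensor dynamics and reactions that reconfigure the sensors.

One action $a_{\rm b}$ is benign, and every other action is called an *attack*. We put $\hat x_k=\Sigma_k(u_{0:k},a_{\rm b})$. Given $h_k=(u_{0:k},y_{0:k-1},r_{0:k-1})$, let $W_k^a$ be the law of $Y_k$ under action $a$, and let $W_k^{\rm b}=W_k^{a_{\rm b}}$. The dependence on $h_k$ is suppressed.

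**Assumption 1 (Distinguishable Attacks).** There is $\eta>0$ such that
$$d\Big(\sum_{a\ne a_{\rm b}}\nu(a)W_k^a,\;W_k^{\rm b}\Big)\ge\eta$$
for all $k$, all $h_k$, and all distributions $\nu$ on $\mathcal A\setminus\{a_{\rm b}\}$.

Our statements on pure strategies need this only for point masses $\nu$. That case is the property which the proofs in [1] draw from their condition on mutual information. We assume it directly, because positive mutual information does not exclude two states with the same measurement law. Mixtures are included because a mixture of attacks that reproduced $W_k^{\rm b}$ would be invisible.

### C. Game Description

The sender's type is malicious, $\theta_{\rm m}$, with probability $\pi_0\in(0,1)$, and otherwise benign, $\theta_{\rm b}$. The benign sender represents normal operation and always plays $a_{\rm b}$; compare [1, Proposition 1].

**Assumption 2 (Covert Reaction).** The information of the sender and of the receiver at step $k$ is, respectively,
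$$i_k^{\rm s}=(u_{0:k},a_{0:k-1}),\qquad i_k^{\rm r}=(u_{0:k},y_{0:k},r_{0:k-1}).$$

A strategy assigns a distribution on $\mathcal A$, or on $\mathcal R$, to each information set of the player. It is *pure* if all these distributions are point masses. The players randomize independently.

The stage utilities are $\mathbf U_k^{\rm s}(x,a,r)$ for the malicious sender and $\mathbf U_k^{\rm r}(\theta,x,a,r)$ for the receiver. They take values in $[0,1]$. Any uniformly bounded utilities can be rescaled to this range.

**Assumption 3 (Deterrent Reaction).** There are $r^*\in\mathcal R$ and $\gamma\in(0,1]$ such that the following hold for all $k$, $u_{0:k}$, and $a$, with $x=\Sigma_k(u_{0:k},a)$.

1. $\mathbf U_k^{\rm r}(\theta_{\rm m},x,a,r^*)\ge\mathbf U_k^{\rm r}(\theta_{\rm m},x,a,r)+\gamma$ for all $r\ne r^*$.
2. $\mathbf U_k^{\rm s}(\hat x_k,a_{\rm b},r^*)\ge\mathbf U_k^{\rm s}(x,a,r^*)+\gamma$ if $a\neq a_{\rm b}$.
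3. $\mathbf U_k^{\rm s}(\hat x_k,a_{\rm b},r)\ge\mathbf U_k^{\rm s}(\hat x_k,a_{\rm b},r^*)$ for all $r$.

Thus the receiver prefers $r^*$ against a malicious sender, attacking against $r^*$ does not pay, and a dormant attacker does not benefit from $r^*$. The numerical example of [1] satisfies all three conditions (Section IV).

### D. Equilibria under Undisclosed Belief

For a pair of strategies, let $P$ and $Q$ be the laws of the play under the malicious and the benign type. Expectations and almost sure statements refer to $P$ unless stated otherwise. The receiver's likelihood ratio $L_k\in[0,\infty]$ and her belief $\pi_{k+1}$ in $\theta_{\rm m}$ after step $k$ are given by
$$L_k=\frac{P(i_k^{\rm r})}{Q(i_k^{\rm r})},\qquad \frac{\pi_{k+1}}{1-\pi_{k+1}}=\frac{\pi_0}{1-\pi_0}L_k, \tag{1}$$
with $L_{-1}=1$. Let $\delta_{\rm s},\delta_{\rm r}\in[0,1)$ be the discount factors.

**Definition 1 (Equilibrium).** A pair of strategies is an *equilibrium* if the following holds for each player $\iota\in\{{\rm s},{\rm r}\}$ and each information set $i_k^\iota$ reached with positive probability. No change of that player's strategy from step $k$ on increases the conditional expectation of $\sum_{j\ge k}\delta_\iota^{\,j-k}\mathbf U_j^\iota$, where $0^0=1$. The sender computes under $P$ and the receiver under $\pi_0P+(1-\pi_0)Q$.

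For positive discount factors this is Bayesian Nash equilibrium, so our upper bounds also apply to its refinements. Zero discount factors give myopic players. The sender does not see the belief, but can compute its conditional distribution, so no hierarchy of estimates has to be truncated.

**Proposition 1 (Existence).** An equilibrium, possibly in randomized strategies, exists.

*Proof.* We use the truncation argument of [12]. Let both discount factors be positive. The game stopped at step $T$ is finite and has perfect recall, so it has an equilibrium by the theorems of Nash and Kuhn. Extend its strategies arbitrarily beyond $T$. The strategy sets are countable products of simplices, so a subsequence converges as $T\to\infty$. The discounted utilities are continuous and are uniformly approximated by their truncations. Hence the limit is an equilibrium.

If a discount factor is zero, approximate it by positive ones and take a convergent subsequence of equilibria. At an information set that has positive probability in the limit, the conditional values are continuous in the strategies and the discount factors. The equilibrium inequalities therefore pass to the limit. □

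## III. Analysis: Transient and Asymptotic Security

### A. Measures of Security

Define the number of attacks and the attack probability by
$$N_T=\sum_{k=0}^{T-1}\mathbf 1\{A_k\ne a_{\rm b}\},\qquad p_k=P(A_k\neq a_{\rm b}).$$

**Definition 2 (Asymptotic Security).** A play is *asymptotically secure* if $N_\infty<\infty$ almost surely. It is *asymptotically secure in probability* if $p_k\to0$.

The first notion is that of [1]. Our bounds use the constants
$$c=\frac1{\gamma(1-\delta_{\rm r})\pi_0},\qquad \epsilon=\frac{\gamma(1-\delta_{\rm s})}2,\qquad \Gamma=\frac{\sqrt{\log(2c/\epsilon)}+\sqrt{\log(2/\epsilon)}}{\sqrt2\,\eta}.$$

### B. Security by Covert Reaction

The following is our main result.

**Theorem 1 (Transient and Asymptotic Security).** Under Assumptions 1–3, every equilibrium has the following properties.

1. If the sender's strategy is pure, then $N_\infty\le\Gamma^2$ almost surely. In particular, the play is asymptotically secure.
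2. For all deterministic weights $w_k\ge0$ with $\sum_kw_k^2\le1$ and all $t\ge0$,
$$P\Big(\sum_{k\ge0}w_k\mathbf 1\{A_k\ne a_{\rm b}\}>\Gamma+t\Big)\le e^{-2\eta^2t^2}. \tag{2}$$
Consequently,
$$\sum_{k\ge0}p_k^2\le(\Gamma+1/\eta)^2. \tag{3}$$
The play is asymptotically secure in probability, $\mathbb E[N_T]=o(\sqrt T)$, and $N_T=O(\sqrt{T\log\log T})$ almost surely.
3. If the channel is memoryless and $\lambda_k(y|x)>0$ for all $k,x,y$, then $\pi_k$ converges almost surely to a limit smaller than one.

By (2), any $T$ steps fixed in advance contain more than $(\Gamma+t)\sqrt T$ attacks with probability at most $e^{-2\eta^2t^2}$. The bounds do not depend on the sizes of the alphabets, and $\Gamma^2$ grows only logarithmically in the planning horizons $1/(1-\delta_{\rm s})$ and $1/(1-\delta_{\rm r})$. Part 3 is the property assumed in [1, Assumption 5].

The proof in [1] rests on monotonicity of the averaged belief. Ours rests on the following lemma about the event
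$$D_k=\{L_j\le c\text{ for some }j\ge k\}.$$
Let $\mathcal G_k$ be the $\sigma$-field generated by $(U_{0:k},A_{0:k})$.

**Lemma 1 (Necessary Condition for an Attack).** Under Assumptions 2 and 3, every equilibrium satisfies $P(D_k\mid\mathcal G_k)\ge\epsilon$ almost surely on $\{A_k\ne a_{\rm b}\}$.

So the sender attacks only while there is a fixed chance of looking innocent, now or later. Too many attacks would push a simple test statistic into a range that is very rare under normal operation. A change of measure shows that this is incompatible with the lemma.

A bound also holds for the solution concept of [1, Definition 1], which we recall for a memoryless channel. The sender uses a pure strategy and forms the estimate $\hat\pi_k=\mathbb E[\pi_k\mid\mathcal G_{k-1}]$, with $\hat\pi_0=\pi_0$. The sender models the receiver as starting step $k$ with belief $\hat\pi_k$, updating it with $Y_k$ by Bayes' rule, and maximizing her immediate utility. A *best response strategy* maximizes the sender's immediate expected utility against such a receiver at every step.

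**Proposition 2 (Best Response Strategies).** Let Assumptions 1–3 hold and let the channel be memoryless. Every best response strategy satisfies, almost surely,
$$N_\infty\le1+\frac1{\eta^2}\log\frac9{4\gamma^4\pi_0}.$$

### C. Optimality of the Bounds

For $\eta\in(0,1/2)$, define a time-invariant game $\mathbf G_\eta$ without input. Let $\mathcal A=\mathcal X=\mathcal Y=\{0,1\}$, $a_{\rm b}=0$, and $x_k=a_k$. The channel is memoryless, with $\lambda(1|0)=1/2$ and $\lambda(1|1)=1/2+\eta$. The reactions are $r^+,r^-,r^*$, and the utilities are
$$\mathbf U^{\rm s}=\begin{cases}0,&a=0,\\1,&a=1,\ r=r^+,\\-1,&a=1,\ r\ne r^+,\end{cases}\qquad
\mathbf U^{\rm r}=\begin{cases}0,&r\neq r^*,\\1,&r=r^*,\ \theta=\theta_{\rm m},\\-1,&r=r^*,\ \theta=\theta_{\rm b}.\end{cases}$$
Reactions are covert. After the rescaling $\mathbf U\mapsto(\mathbf U+1)/2$, Assumptions 1–3 hold with this $\eta$ and $\gamma=1/2$.

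Let $n_1,n_2,\dots$ be a finite or infinite sequence of positive integers. Let $g_j$ be the least positive integer such that
$$\frac{\delta_{\rm s}^{\,g_j}}{1-\delta_{\rm s}}\le\frac\eta{10n_j}. \tag{4}$$
Starting at step zero, lay out consecutive *blocks* of lengths $n_jg_j$. The *slots* of block $j$ are its $n_j$ steps at offsets $0,g_j,\dots,(n_j-1)g_j$. For a myopic sender, $g_j=1$ and every step of a block is a slot.

**Theorem 2 (Equilibria with Sparse Attacks).** Let $\delta_{\rm s},\delta_{\rm r}\in[0,1)$, and suppose that
$$K:=\sum_j\Big(\frac{2\eta^2}{n_j}+\frac{10\eta^4}{n_j^2}\Big)\quad\text{satisfies}\quad K+4\sqrt K\le\log\frac{1-\pi_0}{2\pi_0}. \tag{5}$$
Then $\mathbf G_\eta$ has an equilibrium in which the malicious sender attacks at exactly one slot of each block and at no other step. The attacked slots are independent and uniformly distributed in their blocks.

**Corollary 1 (Optimality).** Fix $\eta,\delta_{\rm s},\delta_{\rm r}$ in $\mathbf G_\eta$.

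1. As $\pi_0\to0$,
$$\sup_{\text{equilibria}}\ \sum_kp_k^2=(1+o(1))\frac{\log(1/\pi_0)}{2\eta^2}=(1+o(1))(\Gamma+1/\eta)^2.$$
There are also equilibria with a pure sender and $N_\infty\ge(1-o(1))\Gamma^2/(1+5\eta^2)$.
2. If $\pi_0<1/3$, there are an equilibrium and a constant $\kappa>0$ such that, almost surely, $N_T\ge\kappa\sqrt T/(\log T)^{3/2}$ for all large $T$.
3. If $\pi_0<1/3$ and $\delta_{\rm s}=0$, then for every function $f(T)=o(\sqrt T)$ there is an equilibrium with $\mathbb E[N_T]\ge f(T)$ for infinitely many $T$.

In part 2, the belief stays away from one by Theorem 1, and yet the attacks never stop. Almost sure security therefore cannot be extended to randomizing senders, even under [1, Assumption 5].

### D. Failure under Overt Reaction

The theorem in [1] gives a sufficient condition and does not show that covertness is needed. For Theorem 1 it is needed, because a sender who sees the reactions can retaliate against them.

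**Proposition 3 (Overt Reaction).** Let $\delta_{\rm r}>0$. There is a time-invariant game satisfying Assumptions 1 and 3 with the following property. If the sender also observes past reactions, then for all $\pi_0$ and $\delta_{\rm s}$ there is a pure equilibrium in which the malicious sender attacks at every step.

*Proof.* Take no input, $\mathcal A=\mathcal X=\{0,1,2\}$, $a_{\rm b}=0$, and $x=a$. Let $\mathcal Y=\{0,1\}$, with $\lambda(1|0)=1/2$ and $\lambda(1|1)=\lambda(1|2)=3/4$. Let $\mathcal R=\{0,1\}$, $r^*=1$, and
$$\mathbf U^{\rm s}=(1-2r)\mathbf 1\{a\ne0\},\qquad \mathbf U^{\rm r}(\theta_{\rm m},\cdot)=r-2a/\delta_{\rm r},\qquad \mathbf U^{\rm r}(\theta_{\rm b},\cdot)=-r.$$
Assumptions 1 and 3 hold after rescaling.

Let the receiver always play $0$. Let the malicious sender play $2$ if the previous reaction was $1$, and play $1$ otherwise. The sender then obtains the largest possible utility at every step. Each use of $r^*$ changes the receiver's utility, discounted to that step, by $1-\delta_{\rm r}(2/\delta_{\rm r})=-1$ against the malicious type and by $-1$ against the benign type. Both strategies are therefore optimal after every history and for every belief. □

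## IV. Numerical Example

Consider the binary example of [1, Section IV]. An attack flips the state, the channel reports the state correctly with probability $0.55$, and $\pi_0=0.15$. Hence $\eta=0.1$. The sender's utilities for $(a,r)=(1,0),(0,0),(0,1),(1,1)$ are $3,2,1,0$, which we divide by three. The receiver obtains $1$ for $(\theta,r)=(\theta_{\rm b},0)$, obtains $3/17$ for $(\theta_{\rm m},1)$, and obtains zero otherwise. Assumption 3 holds with $r^*=1$ and $\gamma=3/17$.

For myopic players, $\Gamma\approx30.87$. A pure sender makes at most $952$ attacks in any equilibrium, and every equilibrium satisfies $\mathbb E[N_T]\le41\sqrt T$. Proposition 2 allows at most $965$ attacks for a best response strategy. With $\delta_{\rm s}=\delta_{\rm r}=0.99$, the bound for a pure sender is still below $2300$.

Now take $\mathbf G_{0.1}$ with the same prior, myopic players, and $n_j=\lceil j^{3/2}\rceil$. Then $K<0.054$, so $K+4\sqrt K<1<\log(17/6)$. Theorem 2 gives an equilibrium with $N_T\sim(5T/2)^{2/5}$.

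## V. Conclusion

When attacks are distinguishable, a covert deterrent reaction limits them in every equilibrium, with no assumption on the evolution of the belief. A pure attacker has a finite budget of attacks. A randomizing attacker obeys a square-root law whose exponent is optimal.

Several questions remain. Theorem 2 uses a receiver who is indifferent between two reactions, so generic games may admit smaller bounds. We have not shown that the factor $\sqrt{\log\log T}$ in the almost sure bound is needed. For forward-looking senders, a logarithmic gap remains between the upper and lower bounds on $\mathbb E[N_T]$. Finally, utilities that depend on past actions or reactions would require a dynamic version of Assumption 3.

## Appendix

We use one consequence of Assumption 2 repeatedly. The sender observes neither measurements nor reactions, so the play can be generated by first drawing the whole sequence $(U,A)$ and then drawing $Y_0,R_0,Y_1,R_1,\dots$ in turn. Hence:

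**(F)** For $j\le k\le\infty$, the law of $Y_j$ given $\mathcal G_k$ and $(Y_{0:j-1},R_{0:j-1})$ is $W_j^{A_j}$.

We also use two standard inequalities.

- *Ville's inequality.* A nonnegative supermartingale with initial mean $\mu$ ever reaches $z>0$ with probability at most $\mu/z$.
- *The maximal Azuma–Hoeffding inequality* [13]. Let a martingale $M$ start at zero, and let its $k$th increment lie, given the past, in an interval of length $w_k$. If $\sum_kw_k^2\le1$, then $M$ ever reaches $z\geq0$ with probability at most $e^{-2z^2}$.

### Proof of Lemma 1

At an information set of positive probability, every choice made with positive probability attains the player's optimal conditional value.

We first show that, almost surely,
$$L_k>c\ \Longrightarrow\ R_k=r^*. \tag{6}$$
Suppose that the receiver chooses $r\ne r^*$ with positive probability at $i_k^{\rm r}$. Compare that choice and its continuation with playing $r^*$ forever. Given the type and $i_k^{\rm r}$, the law of the inputs, actions, and states is the same in both cases. Playing $r^*$ forever gains at least $\gamma$ against $\theta_{\rm m}$, and loses at most $1/(1-\delta_{\rm r})$ against $\theta_{\rm b}$. Thus $\gamma\pi_{k+1}\le(1-\pi_{k+1})/(1-\delta_{\rm r})$, and (1) gives $L_k\le c$.

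Now put $b_j=\mathbf U_j^{\rm s}(\hat X_j,a_{\rm b},r^*)$, which depends only on the inputs. By Assumption 3(3), playing $a_{\rm b}$ forever earns at least $b_j$ at each step $j$. Therefore
$$\mathbb E\Big[\sum_{j\ge k}\delta_{\rm s}^{\,j-k}\big(\mathbf U_j^{\rm s}(X_j,A_j,R_j)-b_j\big)\Bigm|\mathcal G_k\Big]\ge0.$$
The sum never exceeds $1/(1-\delta_{\rm s})$. If $A_k\ne a_{\rm b}$ and $D_k$ fails, it is at most $-\gamma$, by (6) and Assumption 3(2). So on $\{A_k\ne a_{\rm b}\}$, the probability $q=P(D_k\mid\mathcal G_k)$ satisfies $q/(1-\delta_{\rm s})\ge\gamma(1-q)$. This gives
$$q\ge\frac{\gamma(1-\delta_{\rm s})}{1+\gamma(1-\delta_{\rm s})}\ge\epsilon.\qquad\square$$

### Proof of Theorem 1

**Part 1.** For $\alpha\in(0,1)$ we use the known inequality [14]
$$\rho:=\sum_yW(y)^{1-\alpha}W'(y)^\alpha\le e^{-2\alpha(1-\alpha)d(W,W')^2}. \tag{7}$$
To check it, assume $\rho>0$ and put $V=W^{1-\alpha}W'^{\alpha}/\rho$. With ${\rm KL}$ denoting relative entropy,
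$$-\log\rho=(1-\alpha){\rm KL}(V\|W)+\alpha{\rm KL}(V\|W')\ge2(1-\alpha)d(V,W)^2+2\alpha\, d(V,W')^2$$
by Pinsker's inequality. The Cauchy–Schwarz and triangle inequalities then give (7).

For a pure sender, $A_j$ is a function of $U_{0:j}$. The probabilities of the inputs and the reactions cancel in (1), so
$$L_k=\prod_{j\le k}\frac{W_j^{A_j}(Y_j)}{W_j^{\rm b}(Y_j)}.$$
By (F), (7), and Assumption 1, each factor of $L_k^{-\alpha}$ has conditional mean at most one, and at most $e^{-2\alpha(1-\alpha)\eta^2}$ at an attack. Hence $(L_j^{-\alpha})_{j\ge k}$ is a supermartingale given $\mathcal G_k$, and
$$\mathbb E[L_k^{-\alpha}\mid\mathcal G_k]\le e^{-2\alpha(1-\alpha)\eta^2N_{k+1}}. \tag{8}$$

On $\{A_k\neq a_{\rm b}\}$, Lemma 1 and Ville's inequality give
$$\epsilon\le P(D_k\mid\mathcal G_k)\le c^\alpha e^{-2\alpha(1-\alpha)\eta^2N_{k+1}}.$$
Rearranging,
$$2\eta^2N_{k+1}\le\frac{\log(c/\epsilon)}{1-\alpha}+\frac{\log(1/\epsilon)}\alpha.$$
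The minimum of the right side over $\alpha$ is $\big(\sqrt{\log(c/\epsilon)}+\sqrt{\log(1/\epsilon)}\big)^2\le2\eta^2\Gamma^2$. Since this holds at every attack, $N_\infty\le\Gamma^2$.

**Part 2.** By Assumption 1 and the minimax theorem, for each $h_k$ there is $\phi_k:\mathcal Y\to[0,1]$ such that
$$W_k^a\phi_k-W_k^{\rm b}\phi_k\ge\eta\quad\text{for all }a\ne a_{\rm b}.$$
Define
$$\Xi_k=\sum_{j\le k}w_j\mathbf 1\{A_j\ne a_{\rm b}\},\qquad S_k=\sum_{j\le k}w_j\big(\phi_j(Y_j)-W_j^{\rm b}\phi_j\big),$$
$$M_k=\sum_{j\le k}w_j\big(\phi_j(Y_j)-W_j^{A_j}\phi_j\big).$$
Then $S_k\ge\eta\Xi_k+M_k$, and $S_k$ is a function of $I_k^{\rm r}$.

Put $z_1=\sqrt{\frac12\log(2/\epsilon)}$ and $z_2=\sqrt{\frac12\log(2c/\epsilon)}$, so that $\eta\Gamma=z_1+z_2$. Introduce one stopping time for each player:
$$\tau=\min\{k:\Xi_k>\Gamma+t\},\qquad \sigma=\min\Big\{j:L_j\le c\ \text{ and }\max_{i\le j}S_i\ge z_2+\eta t\Big\}.$$
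The event in (2) is $\{\tau<\infty\}$.

The event $\{\tau=k\}$ belongs to $\mathcal G_k$, and on it $A_k\ne a_{\rm b}$. By (F), the Azuma–Hoeffding inequality applies to $(-M_j)_{j\le k}$ given $\mathcal G_k$. It yields $P(M_k\le-z_1\mid\mathcal G_k)\le\epsilon/2$. Together with Lemma 1,
$$P(D_k\cap\{M_k>-z_1\}\mid\mathcal G_k)\ge\epsilon/2\quad\text{on }\{\tau=k\}.$$
If $\tau=k$ and $M_k>-z_1$, then $S_k\ge z_2+\eta t$. If $D_k$ also occurs, then $\sigma<\infty$. Summing over $k$ gives
$$\frac\epsilon2P(\tau<\infty)\le P(\sigma<\infty). \tag{9}$$

The event $\{\sigma=j\}$ is determined by $I_j^{\rm r}$, and $L_j\le c$ on it. So $P(\sigma=j)\le c\,Q(\sigma=j)$. Under $Q$, the Azuma–Hoeffding inequality applies to $S$. Thus
$$P(\sigma<\infty)\le c\,Q(\sigma<\infty)\le c\,e^{-2(z_2+\eta t)^2}\le\frac\epsilon2e^{-2\eta^2t^2}.$$
With (9), this proves (2).

Integrating (2) over $t$ gives $\sum_kw_kp_k\le\Gamma+1/\eta$. Choose $w$ to be the unit vector proportional to $(p_0,\dots,p_n,0,\dots)$, if that vector is nonzero, and let $n\to\infty$. This proves (3), and hence $p_k\to0$.

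For each $n$, the Cauchy–Schwarz inequality gives
$$\mathbb E[N_T]\le n+\sqrt T\Big(\sum_{k\ge n}p_k^2\Big)^{1/2},$$
so $\mathbb E[N_T]=o(\sqrt T)$. Finally, (2) with equal weights gives
$$P\big(N_{2^n}>2^{n/2}(\Gamma+\eta^{-1}\sqrt{\log n})\big)\le n^{-2}.$$
The Borel–Cantelli lemma and the monotonicity of $N_T$ yield the almost sure bound.

**Part 3.** For a memoryless positive channel,
$$L_k=\sum_{a_{0:k}}P(a_{0:k}\mid U_{0:k})\prod_{j\le k}\frac{W_j^{a_j}(Y_j)}{W_j^{\rm b}(Y_j)}.$$
Changing one measurement $Y_j$ multiplies $L_k$ by a factor that lies between two positive constants independent of $k$. For fixed inputs, the event $\mathcal E=\{\liminf_kL_k<\infty\}$ is therefore a tail event of the measurements. By (F), the measurements are independent given $\mathcal G_\infty$. Kolmogorov's zero–one law gives $P(\mathcal E\mid\mathcal G_\infty)\in\{0,1\}$. We show that the value is one in both of the following cases.

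*Finitely many attacks.* Under $Q$, the process $L_k$ is a nonnegative martingale, so $Q(\mathcal E\mid U)=1$ almost surely. The inputs have the same law under $P$ and $Q$. On $\{N_\infty<\infty\}$, the product law $\bigotimes_jW_j^{A_j}$ differs from $\bigotimes_jW_j^{\rm b}$ in finitely many factors. The two laws agree on tail events, so $P(\mathcal E\mid\mathcal G_\infty)=1$.

*Infinitely many attacks.* Fix $n$. Since $D_k\subset D_n$ for $k\ge n$, Lemma 1 shows that on $\{N_\infty=\infty\}$ we have $P(D_n\mid\mathcal G_k)\ge\epsilon$ for infinitely many $k$. Martingale convergence gives $P(D_n\mid\mathcal G_\infty)\ge\epsilon$ there. The events $D_n$ decrease to a subset of $\mathcal E$, so $P(\mathcal E\mid\mathcal G_\infty)\ge\epsilon$. By the zero–one law, it equals one.

Thus $P(\mathcal E)=1$. Under $P$, the process $1/L_k$ is a nonnegative martingale, so $L_k$ has a limit in $(0,\infty]$. The limit is finite on $\mathcal E$, and (1) completes the proof. □

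### Proof of Proposition 2

Suppose that the sender attacks at step $k$. Let $\pi'$ be the updated belief of the modeled receiver, and let $q$ be the conditional probability that she does not play $r^*$. With $b_k$ as in the proof of Lemma 1, the attack earns at most $b_k+q-\gamma(1-q)$, while $a_{\rm b}$ earns at least $b_k$. Hence $q\ge\gamma/2$.

The modeled receiver departs from $r^*$ only if $(1-\pi')/\pi'\ge\gamma$. By Bayes' rule, the conditional mean of this ratio is at most $(1-\hat\pi_k)/\hat\pi_k$. Markov's inequality gives $(1-\hat\pi_k)/\hat\pi_k\ge\gamma^2/2$, and so $1-\hat\pi_k\ge\gamma^2/3$.

By (1), $1-\pi_k\le(1+\pi_0L_{k-1})^{-1}\le\frac12(\pi_0L_{k-1})^{-1/2}$. Inequality (8) holds for every pure strategy. With $\alpha=1/2$ it gives
$$\frac{\gamma^2}3\le1-\hat\pi_k\le\frac{e^{-\eta^2N_k/2}}{2\sqrt{\pi_0}}.$$
So every attack is preceded by at most $\eta^{-2}\log\big(9/(4\gamma^4\pi_0)\big)$ others. □

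### Proof of Theorem 2

Prescribe the following strategy for the sender. At the $i$th slot of block $j$, attack with probability $1/(n_j-i+1)$ if no earlier slot of that block was attacked. Do not attack otherwise. This produces the stated law of attacks. We construct a strategy of the receiver that completes an equilibrium.

**Step 1: The likelihood ratio.** Let $k$ be the $i$th slot of block $j$, and let $m_k$ be the number of ones measured at the first $i$ slots of that block. Averaging over the attacked slot gives
$$L_k=B_1\cdots B_{j-1}\Big(1+\frac{2\eta(2m_k-i)}{n_j}\Big), \tag{10}$$
where $B_l$ is the value of the last factor at the final slot of block $l$. The last factor lies in $(0,2)$. The ratio does not change outside slots.

Under $Q$, we have $B_l=1+Z$, where $Z$ is $2\eta$ times the average of $n_l$ independent fair signs. Thus $Z$ is symmetric, $|Z|<1$, $\mathbb E_Q[Z^2]=4\eta^2/n_l$, and $\mathbb E_Q[Z^4]\le48\eta^4/n_l^2$. For $|z|<1$, the even part of $(1+z)\log(1+z)$ is
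$$\sum_{n\ge1}\frac{z^{2n}}{2n(2n-1)}\le\frac{z^2}2+\frac{z^4}5,$$
and also $(1+z)\log^2(1+z)\le z^2$. Since $B_l$ is the likelihood ratio of block $l$,
$$\mathbb E[\log B_l]=\mathbb E_Q[B_l\log B_l]\le\frac{2\eta^2}{n_l}+\frac{10\eta^4}{n_l^2},\qquad \mathbb E[\log^2B_l]\le\frac{4\eta^2}{n_l}.$$

The blocks are independent, so $\log(B_1\cdots B_{j-1})$ has mean at most $K$ and variance at most $2K$. Put $c_0=(1-\pi_0)/\pi_0$. Chebyshev's inequality and (5) give
$$P(B_1\cdots B_{j-1}>c_0/2)\le1/8. \tag{11}$$
Each $B_l$ is symmetric in the measurements at its slots. So (11) also holds conditionally on the positions of the attacks.

**Step 2: The receiver's strategy.** Take a parameter $v_k\in[-1/2,1]$ for each slot $k$. The receiver plays $r^*$ exactly when $L_k>c_0$. When $L_k\le c_0$, she plays $r^-$ outside slots. At a slot of block $j$, she randomizes between $r^+$ and $r^-$ so that an attack has mean utility $v_k-m_k/(4n_j)$. This is possible because that number lies in $[-3/4,1]$. Given the measurements, an attack at the slot thus earns
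$$\psi_k=\begin{cases}v_k-m_k/(4n_j),&L_k\le c_0,\\-1,&L_k>c_0.\end{cases}$$

For every $v=(v_k)$, this strategy maximizes the receiver's immediate expected utility. Her reactions affect neither the actions nor the measurements. It is therefore a best response for every $\delta_{\rm r}$.

**Step 3: The sender's problem.** An attack outside a slot earns $-1$ and affects no later reaction, so it is never optimal. The receiver uses the measurements only through the number of ones at the slots of each block. Hence the sender's past matters only through the vector $e$ that lists the number of attacked slots in each block. This is also true after deviations.

The sender's optimal continuation values lie in $[0,1/(1-\delta_{\rm s})]$. They are continuous in $v$ for the product topology, being uniform limits of finite-horizon values. At a slot $k$ of block $j$, the advantage of attacking over not attacking, with optimal play afterwards, is
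$${\rm Adv}_k(e)=\mathbb E[\psi_k\mid e,A_k=1]+\Delta_k(e;v).$$
Here $\Delta_k$ is $\delta_{\rm s}^{\,g_j}$ times a difference of two continuation values. It is continuous in $v$, and by (4),
$$|\Delta_k(e;v)|\le\frac\eta{10n_j}\le\frac1{20}. \tag{12}$$

The prescribed strategy reaches at most two vectors at this slot. Both have one attack in each earlier block. The vector $e^0$ has no attack in block $j$, and $e^1$ has one.

**Step 4: Indifference at $e^0$.** Let $F_k=P(L_k>c_0\mid e^0,A_k=1)$. By (10) and (11), $F_k\le1/8$. We can write
$$\mathbb E[\psi_k\mid e^0,A_k=1]=(1-F_k)v_k-\beta_k,\qquad 0\le\beta_k\le F_k+\tfrac14\le\tfrac38,$$
where $F_k$ and $\beta_k$ do not depend on $v$. Consider the map
$$v\longmapsto\Big(\frac{\beta_k-\Delta_k(e^0;v)}{1-F_k}\Big)_k.$$
It is continuous, and by (12) its coordinates lie in $[-2/35,17/35]$. It therefore maps the compact convex set $\prod_k[-1/2,1]$ into itself. The Schauder–Tychonoff theorem provides a fixed point. For this $v$, we have ${\rm Adv}_k(e^0)=0$ at every slot.

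**Step 5: No second attack at $e^1$.** Passing from $e^0$ to $e^1$ raises by $\eta$ the probability of measuring a one at a single earlier slot of block $j$. The other measurements are independent of that one and keep their laws.

Changing that measurement from zero to one increases both $m_k$ and $L_k$, so it never increases $\psi_k$. On the event $B_1\cdots B_{j-1}\le c_0/2$, it decreases $\psi_k$ by exactly $1/(4n_j)$. By (11),
$$\mathbb E[\psi_k\mid e^1,A_k=1]\le\mathbb E[\psi_k\mid e^0,A_k=1]-\frac{7\eta}{32n_j}.$$
With (12),
$${\rm Adv}_k(e^1)\le{\rm Adv}_k(e^0)-\frac{7\eta}{32n_j}+\frac{\eta}{5n_j}<0.$$

At every history that it reaches, the prescribed strategy thus uses only actions that attain the maximum in the Bellman equation. The utilities are bounded and discounted, so the strategy is optimal from each such history. □

### Proof of Corollary 1

**Part 1.** As $\pi_0\to0$, both $\Gamma^2$ and $(\Gamma+1/\eta)^2$ are asymptotic to $\log(1/\pi_0)/(2\eta^2)$. The upper bound is therefore (3).

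For the lower bound, fix $n$ and take $J$ blocks with $n_j=n$. Then $\sum_kp_k^2=J/n$ and $K=2\eta^2(1+5\eta^2/n)J/n$. The largest $J$ allowed by (5) gives
$$\sum_kp_k^2=(1-o(1))\frac{\log(1/\pi_0)}{2\eta^2(1+5\eta^2/n)}.$$
Since $n$ is arbitrary, the first claim follows. For $n=1$ the sender's strategy is pure and $N_\infty=J$, which gives the second claim.

**Part 2.** For $\pi_0<1/3$, the right side of (5) is positive. So (5) holds whenever $\sum_j1/n_j$ is small enough. Take $n_j=\lceil Cj\log^2(j+1)\rceil$ with $C$ large. By (4), $g_j=O(\log(j+1))$. The first $J$ blocks then occupy $O(J^2\log^3(J+1))$ steps and contain $J$ attacks, which proves the claim.

**Part 3.** Now $g_j=1$. Choose positive integers $C_1,C_2,\dots$ such that $\sum_j1/n_j\le\sum_l1/C_l$ implies (5). Build the blocks in stages, starting from $T_0=0$. At stage $l$, append $J_l$ blocks of length $J_lC_l$. They add $1/C_l$ to $\sum_j1/n_j$ and end at time $T_l=T_{l-1}+J_l^2C_l$. Since $f(T)=o(\sqrt T)$, we can choose $J_l$ so large that $J_l\ge f(T_l)$. Then $N_{T_l}\ge f(T_l)$ almost surely for every $l$. □
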